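\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{dsfont}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\vecc}{vec}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{An elementary proof of the fixed-horizon limit theorem\\ for semi-Markov models with multiple trajectories}
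\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the limit theorem on which Trevezas, Hamdaoui and Votsi base reliability inference for semi-Markov chains observed along many independent trajectories of fixed length. The theorem asserts that the empirical initial law and the empirical transition rows are strongly consistent and have independent Gaussian limits. We perturb the transition probabilities in an imaginary direction that preserves their row sums. The total weight of all paths is then still one, and a second-order expansion of the logarithm turns this identity into the limiting characteristic function. Normality, the covariance matrices and independence are obtained together. No central limit theorem is invoked and no covariance between counts is computed. The product that appears is the one used by Salem and Zygmund and by McLeish. Zero transition probabilities, substochastic boundary rows and arbitrary sets of positively exposed rows are all covered.
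\end{abstract}

\noindent\textbf{Keywords:} semi-Markov chains; multiple trajectories; transition counts; asymptotic normality; reliability.

\section{Introduction}
\label{S:intro}

A semi-Markov chain describes a system whose sojourn times may have arbitrary distributions, and this flexibility accounts for its use in reliability; see \citet{BL08}. When the age of the current sojourn is recorded together with the state, one obtains a Markov chain \citep{CKL08}. Its transition probabilities are estimated by ratios of counts, and reliability indicators are estimated by substitution.

\citet{THV26} study these estimators for $L$ independent trajectories observed up to a fixed time $M$. Their Theorem~1 gives, as $L\to\infty$, the strong consistency and the joint Gaussian limit of the empirical initial law and the empirical transition matrix. Their Theorems~2--6, on failure-time moments and hitting intensities, follow from it by the delta method. The estimators come from the likelihood theory of \citet{TL11}. For ordinary Markov chains, inference from repeated trajectories goes back to \citet{AG57}.

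The difficulty in the theorem is that each row is estimated from a random number of transitions, and that this number depends on the transitions themselves. Three ways of dealing with this are in use. \citet{AG57} and \citet{THV26} obtain normality from the central limit theorem for independent trajectories and identify the limit by computing second moments of centered counts. \citet{Bil61}, for one long trajectory, generates the chain from an auxiliary array of independent variables and then replaces the random numbers of visits by deterministic ones; \citet{SBK25} extend this construction to controlled chains. One may also quote a martingale central limit theorem \citep{Bro71,McL74}.

The present note makes two simplifications. First, we treat the initial law as one more transition row and keep every destination that can be observed. All the estimators then have the same form and all the rows sum to one. Second, we deduce the Gaussian limit directly from these row sums and from the law of large numbers that is needed for consistency in any case. The limiting characteristic function comes out as a product over rows, so that nothing remains to be proved about covariances or independence.

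The analytic device is classical. Comparing $\exp(\ii\sum_k v_k)$ with $\prod_k(1+\ii v_k)$ is the method of \citet{SZ47} for lacunary series and of \citet{McL74} for martingales, and McLeish's argument is the closest antecedent of ours. In the present problem the product is a likelihood ratio at an imaginary parameter, and its modulus is a bounded function of the transition frequencies. This is why none of the general theory is required. Our contribution is the resulting proof; neither the theorem nor the device is claimed as new.

Section~\ref{S:framework} describes the model. Section~\ref{S:estimation} states and proves the theorem, compares the proof with the earlier ones and derives the limits of the reliability estimators. Section~\ref{S:conclusion} contains closing comments.

\section{Semi-Markov setting and notation}
\label{S:framework}

We use the model of \citet{THV26}. Only two of its features enter the proof: the product formula for the probability of a path, and the finiteness of the set of states that can be reached by time $M$. Both are verified in this section. Distributions are row vectors.

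\subsection{Semi-Markov kernel and sojourn age}

Let $E$ be a finite set. A semi-Markov kernel is a family of numbers $q_{ij}(k)\geq0$, for $i,j\in E$ and $k\geq1$, such that $q_{ii}(k)=0$ and $\sum_{j,k}q_{ij}(k)=1$. A first sojourn begins at time $0$. Given the past, a sojourn beginning in $i$ lasts $k$ time units and is followed by a sojourn in $j$ with probability $q_{ij}(k)$. It therefore lasts more than $u$ units with probability
\begin{equation*}
\overline H_i(u)=\sum_{j\in E}\sum_{k>u}q_{ij}(k).
\end{equation*}
Let $Z_m$ be the state at time $m$, and let $U_m$ be the time elapsed since the current sojourn began.

\subsection{The coupled chain and its finite restriction}

The coupled process $X_m=(Z_m,U_m)$ takes values in $\bE=\{(i,u):\overline H_i(u)>0\}$. Its initial law $\ba=(\alpha_x)$ is carried by the states of age zero. Define a stochastic matrix on $\bE$ by
\begin{equation*}
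P_{(i,u),(j,0)}=\frac{q_{ij}(u+1)}{\overline H_i(u)},
\qquad
P_{(i,u),(i,u+1)}=\frac{\overline H_i(u+1)}{\overline H_i(u)},
\end{equation*}
all other entries being zero. Along a sojourn of length $k$ in $i$ that ends with a jump to $j$, the product of these entries telescopes to $q_{ij}(k)$. Along an unfinished sojourn of age $u$, it telescopes to $\overline H_i(u)$. Hence
\begin{equation}
\label{eq:path}
\PP(X_0=x_0,\ldots,X_m=x_m)=\alpha_{x_0}P_{x_0x_1}\cdots P_{x_{m-1}x_m}.
\end{equation}

Fix $M\geq1$ and put $\bE_M=\{(i,u)\in\bE:u<M\}$. Since $U_m\leq m$, the states $X_0,\ldots,X_{M-1}$ belong to $\bE_M$, and $X_M$ belongs to $\bE_{M+1}$. We regard $\ba$ and the rows
\begin{equation*}
\bP_x=(P_{xy})_{y\in\bE_{M+1}},\qquad x\in\bE_M,
\end{equation*}
as probability vectors on the finite set $\bE_{M+1}$. Deleting the coordinates of age $M$ gives the restricted initial law $\ba_M$ and the restricted matrix $\bP_M=(P_{xy})_{x,y\in\bE_M}$, which may be substochastic.

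\section{Estimation and asymptotic inference}
\label{S:estimation}

We first treat the initial law and the transition rows, and then their smooth functionals. The first part uses the strong law of large numbers, bounded convergence and the following two facts \citep[Theorem~2.13 and Lemma~2.8]{vdV98}. By L\'evy's continuity theorem, random vectors $Y_L$ converge in distribution to $Y$ if their characteristic functions converge pointwise to that of $Y$. By Slutsky's lemma, $C_LY_L$ then converges in distribution to $CY$ whenever the random matrices $C_L$ converge in probability to a constant matrix $C$.

\subsection{Estimation of the coupled chain}
\label{subsec:main}

Let $X^{(1)},X^{(2)},\ldots$ be independent copies of $(X_0,\ldots,X_M)$, of which the first $L$ are observed. For $x\in\bE_M$ and $y\in\bE_{M+1}$, set
\begin{equation*}
N_{xy}=\sum_{\ell=1}^{L}\sum_{m=0}^{M-1}\mathds{1}_{\{X^{(\ell)}_m=x,\ X^{(\ell)}_{m+1}=y\}},
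\qquad
N_x=\sum_{y\in\bE_{M+1}}N_{xy},
\qquad
\pi_x=\sum_{m=0}^{M-1}\PP(X_m=x).
\end{equation*}
Thus $N_x$ counts the visits to $x$ before time $M$, and the exposure $\pi_x$ is their mean number per trajectory. The estimators are
\begin{equation*}
\widehat\alpha_y=\frac1L\sum_{\ell=1}^{L}\mathds{1}_{\{X_0^{(\ell)}=y\}},
\qquad
\widehat P_{xy}=\frac{N_{xy}}{N_x},
\end{equation*}
where $0/0=0$ and the dependence on $L$ is suppressed. For a row vector $\mathbf p$, write
\begin{equation*}
\Lambda(\mathbf p)=\diag(\mathbf p)-\mathbf p^{\top}\mathbf p.
\end{equation*}

The last assertion below, together with strong consistency, is Theorem~1 of \citet{THV26}. The version for a subset of rows is stated in the discussion that precedes their theorem.

\begin{theorem}
\label{thm:main}
Let $\cR\subset\bE_M$ be a fixed set such that $\pi_x>0$ for all $x\in\cR$. As $L\to\infty$, we have $\widehat\ba\to\ba$ and $\widehat\bP_x\to\bP_x$ almost surely for $x\in\cR$, and
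\begin{equation*}
\sqrt L\,\Bigl(\widehat\ba-\ba,\ (\widehat\bP_x-\bP_x)_{x\in\cR}\Bigr)
\xrightarrow{d}
\bigl(\bW_*,\ (\bW_x)_{x\in\cR}\bigr).
\end{equation*}
The vectors $\bW_*$ and $\bW_x$, $x\in\cR$, are mutually independent, centered and Gaussian, with covariance matrices $\Lambda(\ba)$ and $\pi_x^{-1}\Lambda(\bP_x)$.

In particular, if $\pi_x>0$ for all $x\in\bE_M$, then
\begin{equation*}
\sqrt L\,\bigl(\widehat\ba_M-\ba_M,\ \widehat\bP_M-\bP_M\bigr)\xrightarrow{d}(\bW_{\ba},\bW_{\bP}),
\end{equation*}
where $\bW_{\ba}$ and $\bW_{\bP}$ are independent, centered and Gaussian, and
\begin{equation*}
\mathbb V(\bW_{\ba}^{\top})=\Lambda(\ba_M),
\qquad
\mathbb V\bigl(\vecc(\bW_{\bP}^{\top})\bigr)
=\diag\Bigl\{\pi_x^{-1}\Lambda\bigl((P_{xy})_{y\in\bE_M}\bigr),\ x\in\bE_M\Bigr\}.
\end{equation*}
\end{theorem}

\begin{proof}
Let every trajectory start at time $-1$ from an extra state $*$, so that
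\begin{equation*}
\bP_*=\ba,\qquad \widehat\bP_*=\widehat\ba,\qquad N_{*y}=L\widehat\alpha_y,\qquad N_*=L,\qquad \pi_*=1.
\end{equation*}
Sums and products over $x$ and $y$ run over $\cR_*=\cR\cup\{*\}$ and $\bE_{M+1}$, respectively. The count $N_{xy}$ is a sum of $L$ independent, identically distributed, bounded variables, whose mean is $\pi_xP_{xy}$ by \eqref{eq:path}. Therefore
\begin{equation}
\label{eq:lln}
N_{xy}/L\longrightarrow\pi_xP_{xy},
\qquad
N_x/L\longrightarrow\pi_x,
\qquad\text{almost surely},
\end{equation}
and division gives strong consistency.

Put $\bD_x=L^{-1/2}(N_{xy}-N_xP_{xy})_y$. Fix real column vectors $\bt_x=(t_{xy})_y$, $x\in\cR_*$, and center them by setting $g_{xy}=t_{xy}-\bP_x\bt_x$. For all other pairs of states set $g_{xy}=0$. Define
\begin{equation*}
T_L=\frac1{\sqrt L}\sum_{x,y}N_{xy}g_{xy}=\sum_x\bD_x\bt_x,
\qquad
\sigma^2=\sum_{x,y}\pi_xP_{xy}g_{xy}^2=\sum_x\pi_x\,\bt_x^{\top}\Lambda(\bP_x)\bt_x.
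\end{equation*}

Because of the centering, every row of the complex matrix $K_{xy}=P_{xy}(1+\ii g_{xy}/\sqrt L)$ sums to one. Summing $K_{*x_0}K_{x_0x_1}\cdots K_{x_{M-1}x_M}$ over $x_M$, then over $x_{M-1}$, and so on down to $x_0$, therefore gives one. By \eqref{eq:path}, this says that the product of the factors $1+\ii g_{xy}/\sqrt L$ along a trajectory has mean one. Multiplying over the $L$ independent trajectories, we obtain
\begin{equation}
\label{eq:identity}
\EE\prod_{x,y}\Bigl(1+\frac{\ii g_{xy}}{\sqrt L}\Bigr)^{N_{xy}}=1.
\end{equation}

Now $\log(1+\ii v)=\ii v+v^2/2+O(|v|^3)$ as $v\to0$, and $\sum_{x,y}N_{xy}\leq(M+1)L$. Hence \eqref{eq:identity} reads
\begin{equation}
\label{eq:expansion}
\EE\bigl(e^{\ii T_L}A_L\bigr)=1,
\qquad
A_L=\exp\Bigl\{\frac12\sum_{x,y}\frac{N_{xy}}{L}\,g_{xy}^2+O(L^{-1/2})\Bigr\},
\end{equation}
with a non-random constant in the remainder. Since $N_{xy}/L\leq M$, the variables $A_L$ are uniformly bounded. By \eqref{eq:lln}, they tend to $e^{\sigma^2/2}$ almost surely. Bounded convergence gives
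\begin{equation*}
\bigl|1-e^{\sigma^2/2}\,\EE e^{\ii T_L}\bigr|\leq\EE\bigl|A_L-e^{\sigma^2/2}\bigr|\longrightarrow0,
\end{equation*}
that is,
\begin{equation}
\label{eq:cf}
\EE\exp\Bigl(\ii\sum_x\bD_x\bt_x\Bigr)
\longrightarrow
\prod_x\exp\Bigl(-\frac{\pi_x}{2}\,\bt_x^{\top}\Lambda(\bP_x)\bt_x\Bigr).
\end{equation}

By L\'evy's theorem, the $\bD_x$ converge jointly to independent centered Gaussian vectors with covariance matrices $\pi_x\Lambda(\bP_x)$. Almost surely, $N_x>0$ for all large $L$, and then $\sqrt L(\widehat\bP_x-\bP_x)=(L/N_x)\bD_x$. Since $L/N_x\to1/\pi_x$, Slutsky's lemma gives the stated limit. The last assertion follows on taking $\cR=\bE_M$ and deleting the coordinates of age $M$.
\end{proof}

\begin{remark}
The proof never divides by a transition probability or inverts a covariance matrix. Zero entries and degenerate limits therefore need no separate treatment. No irreducibility or condition on the sojourn-time tails is used.
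\end{remark}

\subsection{Comparison with earlier proofs}
\label{subsec:comparison}

Each of the routes described in Section~\ref{S:intro} uses a law of large numbers for the counts and ends by passing from centered counts to ratios. We keep these two steps. Everything between them is replaced by \eqref{eq:identity}, its expansion \eqref{eq:expansion} and L\'evy's theorem, which is already part of the usual proof of the central limit theorem.

\citet{THV26} apply the multivariate central limit theorem and then determine its covariance. They write the centered counts as sums of martingale differences and check orthogonality between different times, between different rows, and between the transitions and the initial state. Independence is then inferred from joint normality. In the proof above, all these conclusions are read from \eqref{eq:cf}. The only second moment that occurs is the variance $\sum_yP_{xy}g_{xy}^2$ of a single step. Our comparison is with the proof printed in their paper; we have not examined the detailed version in \citet{TL11}, to which they refer.

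The method of \citet{Bil61} also makes the independence of the rows visible. It requires an auxiliary process with the law of the data, the multinomial central limit theorem, and an estimate for the error made in replacing a random number of draws by a fixed one. Identity \eqref{eq:identity} holds exactly with the random counts as exponents, so no such replacement is made. The multinomial central limit theorem is itself the case $\cR=\varnothing$ of Theorem~\ref{thm:main}, and our argument for that case has the same steps as for the whole theorem.

Quoting a martingale central limit theorem is brief, but the passage from dependent increments to a Gaussian limit is then inside the quotation. Its proof by the method of \citet{McL74} involves stopping the increments, proving uniform integrability of the products and controlling a random remainder. Here the counts are bounded by a multiple of $L$, which makes these steps unnecessary. The remaining condition, convergence of the sum of squares, is the consistency statement \eqref{eq:lln}.

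\subsection{Inference for restricted reliability indicators}
\label{subsec:indicators}

For completeness, we deduce the limits of the plug-in estimators. This step is the ordinary delta method, used as in \citet{GTV26} and \citet{THV26}, and we claim no simplification of it. We keep the convention $\bP_*=\ba$ and $\pi_*=1$.

\begin{proposition}
\label{prop:delta}
Let $\cR$ be as in Theorem~\ref{thm:main} and put $\theta=(\bP_x)_{x\in\cR_*}$. Let $\Phi$ be an $\mathbb R^d$-valued map that is continuously differentiable on a Euclidean neighbourhood of $\theta$, and is set to zero outside that neighbourhood. Let $\mathbf J_x$ be the matrix with $(y,k)$ entry $\partial\Phi_k(\theta)/\partial P_{xy}$. Then $\Phi(\widehat\theta)\to\Phi(\theta)$ almost surely, and
\begin{equation*}
\sqrt L\,\bigl\{\Phi(\widehat\theta)-\Phi(\theta)\bigr\}
\xrightarrow{d}
\sum_{x\in\cR_*}\bW_x\mathbf J_x
\sim
\mathcal N_d\Bigl(\mathbf 0,\ \sum_{x\in\cR_*}\pi_x^{-1}\mathbf J_x^{\top}\Lambda(\bP_x)\mathbf J_x\Bigr).
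\end{equation*}
\end{proposition}

\begin{proof}
Consistency follows from continuity. By Theorem~\ref{thm:main}, $\sqrt L(\widehat\theta-\theta)$ is bounded in probability, so the left-hand side equals $\sum_x\sqrt L(\widehat\bP_x-\bP_x)\mathbf J_x+o_p(1)$. The same theorem gives the limit, and the covariances add because the $\bW_x$ are independent.
\end{proof}

It remains to write the indicators as smooth functions of $\theta$. Partition $E$ into operational states $\mathrm U$ and failed states $\mathrm D$. Empty sums below are zero.

\subsubsection{Moments of the failure-or-exit time}

Let $\mathbf U_M=\{(i,u)\in\bE_M:i\in\mathrm U\}$, and let $\mathbf a$ and $\bQ$ be the restrictions of $\ba_M$ and $\bP_M$ to this set. Assume that $\mathbf U_M\subset\cR$ and that $\bQ$ has spectral radius less than one, and put $\bF=(\mathbf I-\bQ)^{-1}$. The first time $\tau$ at which $X_m\notin\mathbf U_M$ satisfies $\PP(\tau>n)=\mathbf a\bQ^n\one$. Its $k$-th factorial moment is therefore
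\begin{equation*}
\mu_k=k!\sum_{n\geq k-1}\binom{n}{k-1}\PP(\tau>n)=k!\,\mathbf a\bQ^{k-1}\bF^k\one .
\end{equation*}
The product rule and $d\bF=\bF(d\bQ)\bF$ give, for $x,y\in\mathbf U_M$,
\begin{align*}
\frac{\partial\mu_k}{\partial\alpha_y}&=k!\,(\bQ^{k-1}\bF^k\one)_y,\\
\frac{\partial\mu_k}{\partial P_{xy}}
&=k!\sum_{j=0}^{k-2}(\mathbf a\bQ^j)_x(\bQ^{k-2-j}\bF^k\one)_y
+k!\sum_{j=0}^{k-1}(\mathbf a\bQ^{k-1}\bF^{j+1})_x(\bF^{k-j}\one)_y.
\end{align*}
All other derivatives vanish. The variance of $\tau$ is $\mu_2+\mu_1-\mu_1^2$, with gradient $\nabla\mu_2+(1-2\mu_1)\nabla\mu_1$. Applying Proposition~\ref{prop:delta} to one moment, to the variance and to a vector of moments gives Theorems~2, 3 and~6 of \citet{THV26}.

\subsubsection{The sequence of hitting intensities}

Assume now that $\cR=\bE_M$, and let $1\leq m\leq M$. On $\bE_M$, let $\Delta_m$ be the diagonal indicator matrix of the operational states of age less than $m$, and let $\mathbf e_m$ be the indicator column of the failed states of age less than $m$. Since $U_{m-1}<m$ and a jump resets the age,
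\begin{equation*}
r(m)=\PP(Z_{m-1}\in\mathrm U,\ Z_m\in\mathrm D)=\ba_M\bP_M^{m-1}\mathbf b_m,
\qquad
\mathbf b_m=\Delta_m\bP_M\mathbf e_m.
\end{equation*}
For $x,y\in\bE_M$, this polynomial has derivatives
\begin{align*}
\frac{\partial r(m)}{\partial\alpha_y}&=(\bP_M^{m-1}\mathbf b_m)_y,\\
\frac{\partial r(m)}{\partial P_{xy}}
&=\sum_{j=0}^{m-2}(\ba_M\bP_M^j)_x(\bP_M^{m-2-j}\mathbf b_m)_y
+(\ba_M\bP_M^{m-1}\Delta_m)_x(\mathbf e_m)_y.
\end{align*}
Proposition~\ref{prop:delta}, applied to $r(m)$ and to $(r(1),\ldots,r(M))$, gives Theorems~4 and~5 of \citet{THV26}.

\section{Conclusion}
\label{S:conclusion}

The fixed-horizon limit theorem follows, under its original hypotheses, from two facts: the transition frequencies converge, and the rows of the transition matrix sum to one. The second fact gives the exact identity \eqref{eq:identity}, and the first evaluates its limit. Together they yield the joint characteristic function of the limiting initial law and transition rows, from which the limits of the reliability estimators follow by differentiation.

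The argument concerns a fixed finite set of rows with positive exposure. It does not address a number of rows that grows with $L$, or indicators that depend on the sojourn-time distributions beyond the horizon.

\end{document}
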